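# Maximum Entropy Dynamics: Mixing Collisions Reach the Maximum Entropy Attractor

Claude

*Autonomous unpublished manuscript*

**Abstract:** On an infinite alphabet, a model given by moment constraints need not contain a distribution of maximal entropy. Harremoës and Topsøe showed that if the entropy is bounded on the model, every sequence which approaches the maximal value still converges in information to one distribution, the *maximum entropy attractor*. We ask whether an isolated system produces such a sequence by itself.

The system evolves in discrete time by pair collisions, governed by a doubly stochastic rule which conserves the constrained quantities. One of these is an energy which dominates the others and has a finite partition function at some temperature. We prove that, under a mixing condition, the entropy increases to its supremum from every initial distribution in the model. The condition concerns equilibrium only: stationary distributions must be limits of Gibbs distributions in which exponentially rare properties are lost in one collision with probability bounded below. Any number of constraints is allowed, detailed balance is not assumed, and models with entropy loss are included.

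We verify the condition for finitely many integer-valued constraints with a regular density of states. For these models, repeated maximization of the entropy of two particles at a time solves the global maximum entropy problem. An example shows that this can fail for an irregular density of states. In the regular models with entropy loss, every trajectory converges to a hyperbolic distribution, which gives a dynamical origin for Zipf's law.

**Keywords:** Maximum Entropy, H-theorem, Information Topology, Entropy Loss, entropy production, cost-stable codes, hyperbolic distributions, Zipf's law.

## 1 The approach to maximum entropy – overview and a generic example

In physics, the Maximum Entropy Principle of Jaynes [10] comes with the expectation that an isolated system will find the distribution of maximal entropy by itself. On an infinite alphabet this raises two questions.

The first is static: what should the system find if the supremum of the entropy is not attained? Building on Topsøe [16], cf. also Csiszár [6], Harremoës and Topsøe [8] answer this with the $H_{\max}$-attractor. Its entropy can be strictly below the supremum. Such an *entropy loss* forces the attractor to be hyperbolic, and it is suggested in [8] that the word frequencies of a language converge over time to a distribution of this kind.

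The second question, our subject, is whether the system gets there. Collisions increase entropy, but this is not enough. Energy may be carried off to infinity by a vanishing fraction of the particles, leaving behind a Gibbs distribution which is too cold. In a model with entropy loss some energy *must* be carried off, and one has to show that exactly the right amount goes.

Consider first an alphabet with $w(n)$ letters of energy $n=0,1,2,\dots$, where $w(0)=1$ and $1\le w(n)<\infty$. The Gibbs distribution $G_\beta$ gives probability $e^{-\beta n}/Z(\beta)$ to each letter of energy $n$. Given a distribution $P_t$, draw two letters independently from it and replace them by a pair chosen uniformly among all pairs with the same total energy. Let $P_{t+1}$ be the distribution of the first new letter. This is the Maximum Entropy Principle applied to two particles at a time.

**Theorem 1.1 (the generic example).** *Assume that $w(n+1)/w(n)$ has a finite limit $e^\gamma$. Let $0<\lambda<\infty$, and let $H_{\max}$ and $P^*$ be the maximum entropy value and the attractor for the model with mean energy $\lambda$. Then, for every $P_0$ in this model,*

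$$H(P_t)\uparrow H_{\max}\quad\text{and}\quad D(P_t\|P^*)\to0 .$$

*If, further, $\sum n\,w(n)e^{-\gamma n}<\infty$ and $\lambda$ exceeds the mean energy $\lambda_c$ of $G_\gamma$, then $P^*=G_\gamma$ and*

$$\lim_{t\to\infty}H(P_t)=H(P^*)+\gamma(\lambda-\lambda_c),\qquad \lim_{i\to\infty}\frac{\log p^*_i}{\log(1/i)}=1, \tag{1.1}$$

*where $p_1^*\ge p_2^*\ge\cdots$ are the point probabilities of $P^*$.*

Our main result, Theorem 5.2, gives the same convergence for any collision rule which is *mixing* in the sense of Section 3, with any number of conserved quantities. Theorem 6.1 verifies mixing for a class of models with several constraints. Section 7 shows that some such condition is needed.

Let us place this among earlier results. Collision systems on finite alphabets were studied by Rabinovich, Sinclair and Wigderson [13] and by Caputo and Sinclair [5]. The case $w\equiv1$ above is a discrete form of Ulam's redistribution problem, solved by Blackwell and Mauldin [2]. For convergence in information of linear evolutions, see Harremoës and Holst [7].

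The closest work concerns cluster equations, where the loss of excess mass is well known. The limit was identified by Ball, Carr and Penrose [1] for the Becker–Döring equations, by Cañizo [3] for a class of coagulation-fragmentation equations, and by Schlichting [14] for exchange-driven growth. These three papers treat particular reactions with detailed balance, and describe a particle by a single integer. Two-component Becker–Döring systems have also been studied, by Dunwell and by Scholten. Cluster equations allow unbounded collision rates in continuous time, which we do not treat.

Playing an entropy production inequality against the slow growth of a moment is a known strategy, cf. Toscani and Villani [17] and, for mass loss, [3]. The inequalities available for cluster equations [9], [4] rest on the one-dimensional chain of sizes and on a subcritical equilibrium. Our main new step is an inequality, Theorem 5.1, which needs no such structure and remains valid near hyperbolic distributions.

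## 2 Information theoretical preliminaries

The alphabet $\mathbb A$ is countably infinite. We use natural logarithms and write $\langle f,P\rangle$ for expectation, $H$ for entropy, $D$ for divergence and $V(P,Q)=\sum|p_a-q_a|$ for total variation. Topological notions refer to $V$. We recall that

$$\sum_a(\sqrt{p_a}-\sqrt{q_a})^2\le\min\{V(P,Q),\,D(P\|Q)\},\qquad V(P,Q)^2\le2D(P\|Q). \tag{2.2}$$

The following assumptions are in force throughout. An *energy function* $E:\mathbb A\to[0,\infty)$ is given, with $\sum_a e^{-\beta E_a}<\infty$ for some $\beta>0$. So is a set $\mathcal F$ of real functions on $\mathbb A$, finite or infinite, which contains $E$. Each $f\in\mathcal F$ satisfies $|f|\le C_f(1+E)$ for some constant $C_f$. The *model* is a non-empty set of probability distributions of the form

$$\mathcal P=\{P\mid\langle f,P\rangle=\lambda_f\text{ for all }f\in\mathcal F\},$$

where $\lambda:=\lambda_E$ is positive and finite. The model is convex and $H_{\max}=\sup_{P\in\mathcal P}H(P)$ is finite. The sets $\{E\le N\}$ are finite, so the closure $\overline{\mathcal P}$ is compact.

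A distribution with ordered point probabilities $p_1\ge p_2\ge\cdots$ is *hyperbolic* if $\liminf\log p_i/\log(1/i)=1$. We quote the following from [8, Theorems 6.1, 6.2 and 8.4].

**Theorem 2.1 (the attractor).** *There is a unique distribution $P^*$, the $H_{\max}$-attractor, such that*

$$H(P)+D(P\|P^*)\le H_{\max}\quad\text{for all }P\in\mathcal P. \tag{2.3}$$

*If $H(P^*)<H_{\max}$, then $P^*$ is hyperbolic.*

The *exponential family* $\mathcal E$ consists of the distributions $\pi$ whose code $\kappa=-\log\pi$ is a finite linear combination of $1$ and functions in $\mathcal F$. Such a code is *cost-stable*: $\langle\kappa,P\rangle$ has the same value for all $P\in\mathcal P$. We call this value the *risk* and denote it $R(\pi)$. It is positive, and

$$H(P)+D(P\|\pi)=R(\pi)\quad\text{for }P\in\mathcal P. \tag{2.4}$$

In particular, $R(\pi)\ge H_{\max}$.

## 3 Collision rules, introduction

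A *collision rule* is a doubly stochastic matrix $K(a,b;a',b')$, indexed by ordered pairs of letters, such that $K(a,b;a',b')=K(b,a;b',a')$ and

$$f_a+f_b=f_{a'}+f_{b'}\quad\text{for all }f\in\mathcal F \tag{3.5}$$

whenever $K(a,b;a',b')>0$. The matrix need not be symmetric. The *uniform rule* $U$ chooses $(a',b')$ uniformly among the finitely many pairs which satisfy (3.5).

Let $TP$ be the common marginal of $(P\otimes P)K$. A *trajectory* is a sequence with $P_0\in\mathcal P$ and

$$P_{t+1}=(1-\alpha)P_t+\alpha\,TP_t .$$

Here $\alpha$, the fraction of particles which collide in each step, is fixed with $0<\alpha<1$. For $K=U$ we also allow $\alpha=1$. By (3.5), trajectories stay in $\mathcal P$.

The *imbalance* of a distribution $P$ is

$$J(P)=\sum_{a,b,a',b'}K(a,b;a',b')\big(\sqrt{p_ap_b}-\sqrt{p_{a'}p_{b'}}\big)^2 .$$

By Fatou's lemma, $J$ is lower semi-continuous. We call $P$ *balanced* if $J(P)=0$. All members of $\mathcal E$ are balanced.

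That double stochasticity suffices for an H-theorem goes back to Stueckelberg [15]. We need the following form.

**Lemma 3.1.** *There is a constant $c_\alpha>0$ such that $H(P_{t+1})-H(P_t)\ge c_\alpha J(P_t)$ along every trajectory.*

*Proof.* Write $P=P_t$, $Q=P_{t+1}$ and $K_\alpha=(1-\alpha)\mathrm{Id}+\alpha K$. Both $p_ap_bK_\alpha(a,b;a',b')$ and $K_\alpha(a,b;a',b')q_{a'}q_{b'}$ are probability distributions on $\mathbb A^4$. The divergence of the first from the second is $2H(Q)-2H(P)$. By (2.2), this is at least $(1-\alpha)u^2+\alpha v^2$, where $u,v\ge0$ are given by

$$u^2=\sum(\sqrt{p_ap_b}-\sqrt{q_aq_b})^2,\qquad v^2=\sum K(a,b;a',b')(\sqrt{p_ap_b}-\sqrt{q_{a'}q_{b'}})^2 .$$

As the columns of $K$ sum to 1, the triangle inequality gives $J(P)\le(u+v)^2$. Since $\alpha(1-\alpha)(u+v)^2\le(1-\alpha)u^2+\alpha v^2$, we may take $c_\alpha=\alpha(1-\alpha)/2$ when $\alpha<1$.

For $K=U$, the incoming and outgoing pairs are independent and uniform within each class of pairs defined by (3.5). For independent $\xi,\xi'$, the mean of $(\xi-\xi')^2$ is at least the variance of $\xi$, and it is twice that variance if they have the same law. Hence $v^2\ge J(P)/2$, and we may take $c_1=1/4$. □

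For $\pi\in\mathcal E$, a *collision in equilibrium* is a random quadruple $(X,Y,X',Y')$ with law $\pi_a\pi_bK(a,b;a',b')$. Both $(X,Y)$ and $(X',Y')$ have law $\pi\otimes\pi$. The *escape probability* of a non-empty set $S\subseteq\mathbb A$ is

$$\operatorname{esc}(S)=\Pr(X'\notin S,\ Y'\notin S\mid X\in S).$$

We call $S$ *$\delta$-rare at scale $N$* if

$$S\subseteq\{E\le N\}\quad\text{and}\quad\pi(S)\le e^{-\delta R(\pi)N}. \tag{3.6}$$

For a single $\pi$ the factor $R(\pi)$ is immaterial. It provides the right normalization when $\pi$ approaches zero temperature.

We say that $\pi$ is *$(\delta,g)$-expanding* if, for all sufficiently large $N$, every non-empty set which is $\delta$-rare at scale $N$ has escape probability at least $g$. The threshold for $N$ may depend on $\pi$.

The rule $K$ is *mixing* for $\mathcal P$ if, for every balanced $Q\in\overline{\mathcal P}$ and every $\delta>0$, there exists $g>0$ such that

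$$\inf\{D(Q\|\pi)\mid\pi\in\mathcal E\text{ is }(\delta,g)\text{-expanding}\}=0. \tag{3.7}$$

Informally, there are no hidden conservation laws, and no rare property is almost conserved. When $Q\in\mathcal E$ one will normally take $\pi=Q$. The infimum is there to accommodate balanced distributions without full support, such as a ground state.

## 4 Collision rules, further preparations

The first lemma is the standard argument behind Cheeger's inequality, cf. Lawler and Sokal [11], adapted to pairs. Here $\|\cdot\|$ is the $L^2$-norm for a collision in equilibrium.

**Lemma 4.1.** *Let $\pi\in\mathcal E$ and let $h\ge0$ have finite support. Assume that $\operatorname{esc}(S)\ge g$ for all non-empty subsets $S$ of the support. With $\xi=\max(h_X,h_Y)$ and $\xi'=\max(h_{X'},h_{Y'})$,*

$$g^2\langle h^2,\pi\rangle\le8\|\xi-\xi'\|^2 .$$

*Proof.* For $v\ge0$ we have $g\,\pi(h^2>v)\le\Pr(\xi^2>v\ge\xi'^2)$. Integrating over $v$ and using the Cauchy–Schwarz inequality, we obtain $g\langle h^2,\pi\rangle\le\|\xi-\xi'\|\,\|\xi+\xi'\|$. Finally, $\|\xi+\xi'\|^2\le8\langle h^2,\pi\rangle$. □

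The next lemma passes from collisions in equilibrium to collisions under $P$. It bounds the probability of the letters which $P$ overpopulates by an exponential factor.

**Lemma 4.2.** *Let $\pi$ be $(\delta,g)$-expanding and put $\ell=2\delta R(\pi)$. For all sufficiently large $N$ and all $P\in\mathcal P$, the function $x_a=\log(p_a/\pi_a)$ satisfies*

$$P(x>\ell N+2,\ E\le N)\le\frac{96}{g^2}\Big[J(P)+32\Big(V(P,\pi)+\frac\lambda N\Big)P(x>\ell N/2)\Big]. \tag{4.8}$$

*Proof.* Put $s=e^{x/2}$ and $M=e^{\ell N/2}$. Let $\chi$ equal 1 on $[0,N]$, vanish on $[2N,\infty)$ and be linear in between. Define a function of one letter and a function of two letters by

$$h_a=(s_a-M)^+\chi(E_a),\qquad k(a,b)=(s_as_b-M)^+\chi(E_a+E_b).$$

As $\langle s^2,\pi\rangle=1$, the support of $h$ has $\pi$-probability at most $M^{-2}$. It is therefore $\delta$-rare at scale $2N$, and so are its subsets. Where $x>\ell N+2$ and $E\le N$ we have $h\ge s/2$. For large $N$, Lemma 4.1 thus gives

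$$P(x>\ell N+2,\ E\le N)\le4\langle h^2,\pi\rangle\le32g^{-2}\|\xi-\xi'\|^2 . \tag{4.9}$$

Collisions preserve $E_a+E_b$ and $\pi_a\pi_b$. Hence

$$\|k(X,Y)-k(X',Y')\|^2\le\|s_Xs_Y-s_{X'}s_{Y'}\|^2=J(P). \tag{4.10}$$

It remains to compare $\max(h_a,h_b)$ with $k(a,b)$. Assume that $s_a\ge s_b$. If $s_a\le\sqrt M$, both quantities vanish. If $s_a>\sqrt M$, we use the three estimates

$$\begin{aligned}
|\max(h_a,h_b)-h_a|&\le h_b\le s_a|s_b-1|,\\
|h_a-(s_as_b-M)^+\chi(E_a)|&\le s_a|s_b-1|,\\
|(s_as_b-M)^+\chi(E_a)-k(a,b)|&\le s_as_b\min(1,E_b/N).
\end{aligned}$$

They show that

$$(\max(h_a,h_b)-k(a,b))^2\le8s_a^2(s_b-1)^2+2s_a^2s_b^2E_b/N .$$

Multiply by $\pi_a\pi_b$ and sum, allowing a factor 2 for the order of $a$ and $b$. Since $\sum\pi_b(s_b-1)^2\le V(P,\pi)$ by (2.2), we find that

$$\|\xi-k(X,Y)\|^2\le16\big(V(P,\pi)+\lambda/N\big)P(x>\ell N/2).$$

The same bound holds for $\|\xi'-k(X',Y')\|^2$. Now $\|\xi-\xi'\|^2$ is at most three times the sum of these two bounds and the bound in (4.10). Inserting this in (4.9) gives (4.8). □

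The last lemma shows that the scale on which the energy is located grows at most linearly in time.

**Lemma 4.3.** *Along every trajectory, and for every $N>0$,*

$$\langle(E-N)^+,P_t\rangle\le\Big\langle\frac{E^2}{E+N},P_0\Big\rangle+\frac{\lambda^2t}{N}.$$

*Proof.* The function $\varphi(v)=v^2/(v+N)$ on $[0,\infty)$ satisfies $\varphi(v)\ge(v-N)^+$, $\varphi(0)=0$ and $0\le\varphi''\le2/N$. In any collision, therefore,

$$\varphi(E_{a'})+\varphi(E_{b'})\le\varphi(E_a+E_b)\le\varphi(E_a)+\varphi(E_b)+2E_aE_b/N .$$

Taking expectations, we see that $\langle\varphi(E),P_t\rangle$ increases by at most $\lambda^2/N$ in each step. □

## 5 Convergence to the attractor

A deficit in entropy does not by itself give a lower bound on the imbalance. If the deficit is carried by particles of energy about $N$, they need only form a fraction of order $1/N$ of the population. For a mixing rule, this is the only obstruction.

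**Theorem 5.1 (entropy production).** *Let $K$ be mixing for $\mathcal P$. For every $\varepsilon>0$ there are positive constants $c$, $\tau$ and $N_0$ with the following property. If $P\in\mathcal P$, $N\ge N_0$ and*

$$H(P)\le H_{\max}-\varepsilon,\qquad\langle(E-N)^+,P\rangle\le\tau, \tag{5.11}$$

*then $J(P)\ge c/N$.*

*Proof.* We may assume that $\varepsilon\le H_{\max}$. Put $\varepsilon_0=\varepsilon/H_{\max}$ and $\delta=\varepsilon_0/(8\lambda)$.

By compactness, it suffices to find, for each $Q\in\overline{\mathcal P}$, constants which work for the distributions $P$ in some neighbourhood of $Q$. If $J(Q)>0$, this follows from lower semi-continuity. So let $Q$ be balanced.

*Choice of the neighbourhood.* Take $g$ from (3.7) and put $\eta=10^{-5}g^2\varepsilon_0$. By (3.7) and (2.2), there is a $(\delta,g)$-expanding $\pi\in\mathcal E$ with

$$V(Q,\pi)<\eta,\qquad D(Q\|\pi)+V(Q,\pi)<\varepsilon/4 .$$

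Let $\kappa$ be its code and $R$ its risk, and choose $B$ with $\kappa\le B(1+E)$. The constant of Lemma 4.2 is $\ell=\varepsilon_0R/(4\lambda)$. Note that $\ell\lambda\ge\varepsilon/4$. Fix $N_1\ge\lambda/\eta$ so large that (4.8) holds at all scales from $N_1$ on.

With $x=\log(p/\pi)$, consider

$$b(P)=\langle\min(x^+,\ell N_1+2),P\rangle .$$

Each term of this sum is a Lipschitz function of $p_a$ with constant $\ell N_1+3$, so $b$ is continuous. As $q_a\log(\pi_a/q_a)\le\pi_a-q_a$, we have $b(Q)\le D(Q\|\pi)+V(Q,\pi)$. The conditions

$$V(P,\pi)<\eta,\qquad b(P)<\varepsilon/4$$

therefore define a neighbourhood of $Q$.

Put $\tau=\ell\lambda/B$. Let $N\ge1$ be so large that $N_2:=B(1+N)/\ell$ exceeds $N_1$. Let $P\in\mathcal P$ lie in the neighbourhood and satisfy (5.11).

*The size of the divergence.* By (2.4), and since $R\ge H_{\max}$,

$$D(P\|\pi)\ge R-H_{\max}+\varepsilon\ge\varepsilon_0R .$$

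On the other hand, $x^+\le\kappa$. Thus $\varepsilon_0R\le\langle x^+,P\rangle\le R$, that is,

$$4\lambda\le\langle x^+,P\rangle/\ell\le4\lambda/\varepsilon_0 . \tag{5.12}$$

*Integration over scales.* We integrate (4.8) over the scales $n\in[N_1,N_2]$. Put $y=(x-2)/\ell$. For each letter, the set of $n\in[N_1,N_2]$ with $E\le n<y$ has length at least

$$(y-N_1)^+-(y-N_2)^+-E .$$

Under $P$, the first term has mean $(\langle x^+,P\rangle-b(P))/\ell\ge3\lambda$. The second is at most $(B/\ell)(E-N)^+$, so its mean is at most $\lambda$. The third has mean $\lambda$. The integral of the left side of (4.8) is therefore at least $\lambda$.

On the right side we have $V(P,\pi)+\lambda/n\le2\eta$. Also, by (5.12),

$$\int_0^\infty P(x>\ell n/2)\,dn=2\langle x^+,P\rangle/\ell\le8\lambda/\varepsilon_0 .$$

Altogether,

$$\lambda\le\frac{96}{g^2}\Big[N_2J(P)+\frac{512\,\eta\lambda}{\varepsilon_0}\Big]\le\frac{96}{g^2}N_2J(P)+\frac\lambda2 .$$

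As $N_2\le2BN/\ell$, this gives $J(P)\ge g^2\lambda\ell/(384BN)$. □

**Theorem 5.2 (dynamical maximum entropy principle).** *Let $K$ be mixing for $\mathcal P$. Then every trajectory satisfies*

$$H(P_t)\uparrow H_{\max}\quad\text{and}\quad D(P_t\|P^*)\to0 .$$

*Moreover, for every $\varepsilon>0$ there is a constant $C$, independent of $P_0$, such that*

$$D(P_t\|P^*)\le H_{\max}-H(P_t)<\varepsilon\quad\text{whenever}\quad t>C\big(1+\langle E^2,P_0\rangle\big).$$

*Proof.* The entropy is non-decreasing by Lemma 3.1. Suppose that $H(P_t)\le H_{\max}-\varepsilon$ for all $t$, and take $c,\tau,N_0$ from Theorem 5.1. Apply Lemma 4.3 with $N=2\lambda^2t/\tau$. The second term of the bound equals $\tau/2$, and the first tends to 0 by dominated convergence. Hence (5.11) holds for large $t$, and then

$$H(P_{t+1})-H(P_t)\ge\frac{c_\alpha c\,\tau}{2\lambda^2t}.$$

The sum of these increments diverges, contradicting $H_{\max}<\infty$. So $H(P_t)\uparrow H_{\max}$, and (2.3) gives the convergence in information.

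Now assume that $m=1+\langle E^2,P_0\rangle$ is finite and that $H(P_t)\le H_{\max}-\varepsilon$ for a given $t$. For every $u<t$, Lemma 4.3 shows that $P_u$ satisfies (5.11) with $N=N_0+(m+\lambda^2u)/\tau$. With a constant $c'>0$ independent of $P_0$, it follows that

$$H_{\max}\ge c'\sum_{u=0}^{t-1}\frac1{m+u}\ge c'\log(1+t/m).$$

Thus $t\le Cm$. □

Note that the proof never requires us to know in advance that the trajectory converges, or how much of each conserved quantity is lost at infinity. Both follow afterwards from (2.3).

## 6 Pairwise maximization of entropy

Let $E_1,\dots,E_d$ be functions with non-negative integer values. Put $\overline E=(E_1,\dots,E_d)$ and $E=E_1+\dots+E_d$. We consider the model

$$\mathcal P=\{P\mid\langle E_i,P\rangle=\lambda_i,\ i=1,\dots,d\},\qquad0<\lambda_i<\infty, \tag{6.13}$$

with $\mathcal F=\{E_1,\dots,E_d,E\}$. For $n\in\mathbb N_0^d$, write $|n|=\sum n_i$ and let $w(n)$ be the number of letters in the *shell* $\{\overline E=n\}$. We assume that $1\le w(n)<\infty$ and $w(0)=1$. The letter of energy zero is denoted $o$.

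With $e_i$ the unit vectors, put $z_i(n)=w(n-e_i)/w(n)$ when $n_i\ge1$. We call the *density of states* $w$ *regular* if, for some $\Lambda\ge1$ and as $|n|\to\infty$,

$$\frac{n_i}{\Lambda|n|}\le z_i(n)\le\Lambda\quad\text{for all }n\text{ with }n_i\ge1, \tag{6.14}$$

$$z_i(n+e_i)-z_i(n)\to0, \tag{6.15}$$

$$\log w(n)+\sum_{i:\,n_i\ge1}n_i\log z_i(n)=o(|n|). \tag{6.16}$$

In thermodynamic language, $\log w$ is the internal entropy of a particle and the numbers $-\log z_i$ are its inverse temperatures. Condition (6.15) says that they vary slowly, and (6.16) is Euler's relation for an extensive entropy.

The following densities are regular.

(i) For $d=1$, any $w$ for which $w(n+1)/w(n)$ has a finite limit.

(ii) $w(n)=v(|n|)\,|n|!/(n_1!\cdots n_d!)$, with $v$ as in (i). Here (6.16) follows from Stirling's formula. A letter is a string of $d$ kinds of symbols, equipped with one of $v(|n|)$ structures.

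(iii) $w(n)\sim|n|^{-r}e^{s(n)}$, where $r$ is real and $s$ is positive, homogeneous of degree one and continuously differentiable on $[0,\infty)^d\setminus\{0\}$. Here $-\log z_i(n)=\partial_is(n)+o(1)$. The function $s$ need not be concave.

**Theorem 6.1 (regular models).** *Let $\mathcal P$ be given by (6.13), with a regular density of states. Let $K$ be a collision rule such that, for some $\rho>0$,*

$$K(a,o;a',b')\ge\rho\,U(a,o;a',b')\quad\text{for all }a,a',b'. \tag{6.17}$$

*Then $K$ is mixing for $\mathcal P$, so the conclusions of Theorem 5.2 hold. In particular, they hold for the uniform rule.*

*Proof.* We use two lemmas from the appendix. Let $Q\in\overline{\mathcal P}$ be balanced. By Lemma A.1, $q_o>0$ and there are members $\pi$ of $\mathcal E$ with $\pi_o\ge q_o/2$ and with $D(Q\|\pi)$ arbitrarily small. By Lemma A.2, for each $\delta$ they are all $(\delta,g)$-expanding with one and the same $g>0$. □

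Condition (6.17) holds for $\rho U+(1-\rho)K'$, whatever the collision rule $K'$. Thus any fixed proportion of pairwise entropy maximization suffices.

## 7 Rules that are not mixing

We first prove a partial converse to Theorem 5.1. For the mean energy model, expansion is forced at every Gibbs distribution of lower mean energy.

**Theorem 7.1.** *Let $\mathcal F=\{E\}$ and assume that the conclusion of Theorem 5.1 holds for $K$. Let $\pi\in\mathcal E$ satisfy $\langle E,\pi\rangle<\lambda$, and let $\delta>0$. Then $\pi$ is $(\delta,g)$-expanding for some $g>0$.*

*Proof.* Otherwise there are sets $S_k$, $\delta$-rare at scales $N_k\to\infty$, with $g_k=\operatorname{esc}(S_k)\to0$. By (3.6), and since $-\log\pi$ is affine in $E$, the energies in $S_k$ are of exact order $N_k$. For large $k$ we can therefore choose $u_k$, of exact order $1/N_k$, such that

$$Q_k=(1-u_k)\pi+u_k\,\pi(\cdot\mid S_k)\in\mathcal P .$$

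Then $Q_k\to\pi$ and $\langle(E-N_k)^+,Q_k\rangle\to0$. For large $k$,

$$D(Q_k\|\pi)\ge u_k\log\big(u_k/\pi(S_k)\big)+\log(1-u_k),$$

which is bounded away from zero by (3.6). So no subsequence of $(Q_k)$ converges in information. By (2.3), $\limsup H(Q_k)<H_{\max}$.

For large $k$, the density of $Q_k$ with respect to $\pi$ is a constant at most 1 outside $S_k$, and a constant at most $2u_k/\pi(S_k)$ on $S_k$. A collision contributes to $J(Q_k)$ only if it changes the number of letters in $S_k$.

In equilibrium, this number passes from a positive value to zero with probability at most $2g_k\pi(S_k)$. The opposite passage has the same probability, since the two pairs have the same law. The number equals two, before or after, with probability at most $2\pi(S_k)^2$. Hence

$$J(Q_k)\le8u_kg_k+8u_k^2=o(1/N_k),$$

a contradiction. □

Next we show that the dynamical conclusion itself can fail, even for the uniform rule. Let $d=1$, and put $w(n)=\lceil n^{-7}e^n\rceil$ if $n$ is a power of two and $w(n)=1$ otherwise. The first part of the proof of Lemma A.1 applies here. It shows that the only balanced distributions are the Gibbs distributions and the point mass at $o$. So there is no hidden conservation law.

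**Theorem 7.2 (failure without regularity).** *Consider this density of states, the uniform rule and any $0<\alpha\le1$. For all $\lambda>0$ and $\varepsilon>0$ there is a trajectory with mean energy $\lambda$ all of whose limit points have mean energy at most $\varepsilon$. In particular, for every $\lambda>0$ there is a trajectory with $\lim H(P_t)<H_{\max}$.*

*Proof.* Below, $C$ denotes constants depending only on $\alpha$ and $\lambda$.

Consider a collision with total energy $s\ge1$, and let $s^*$ be the largest power of two not exceeding $s$. Call the collision *typical* if the outgoing energies are $s^*$ and $s-s^*$, in some order. At least $(s^*)^{-7}e^{s^*}$ outgoing pairs are typical.

Any other splitting of $s$ into two powers of two must be $s^*/2+s^*/2$, which accounts for at most $C(s^*)^{-14}e^{s^*}$ pairs. Each remaining splitting accounts for at most $Ce^{s^*/2}$ pairs. So a collision is typical except with probability at most $Cs^{-7}$.

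From now on, $n$ and $N$ denote powers of two. Let $\psi_N(a)=(E_a-N)^+$ if $E_a$ is a power of two, and $\psi_N(a)=0$ otherwise. Put $\Psi_N(t)=\langle\psi_N,P_t\rangle$ and $m_t(n)=P_t(E=n)$.

A typical collision never decreases the sum of $\psi_N$ over the pair. Indeed, if just one incoming energy is a power of two, then $s^*$ is at least that energy. Two distinct powers of two are reproduced. Two equal powers $n$ become $2n$ and $0$, which increases the sum by $N$ if $n\ge N$.

An atypical collision decreases the sum by at most $s$, and only if $s>N$. For large $N$, therefore,

$$\Psi_N(t+1)-\Psi_N(t)\ge\frac{\alpha N}4\sum_{n\ge N}m_t(n)^2-CN^{-6}. \tag{7.18}$$

Let $N_0$ be a large power of two. Let $P_0$ give mass $\lambda/N_0^2$ to a letter of energy $N_0^2$ and the rest to $o$. Then $\Psi_{N_0}(0)=\lambda-\lambda/N_0$.

We define times $t_N$ recursively, starting with $t_{N_0}=0$. Since $0\le\Psi_N\le\lambda$, summation of (7.18) yields a time $t_{2N}$ with $t_N<t_{2N}\le t_N+N^5$ at which $\sum_{n\ge N}m_t(n)^2\le CN^{-6}$. At that time, for $n\ge N$,

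$$m_t(n)\le\min(CN^{-3},\lambda/n)\le CN^{-3/2}n^{-1/2},$$

and consequently

$$\Psi_N(t_{2N})-\Psi_{2N}(t_{2N})\le N\sum_{n\ge N}m_{t_{2N}}(n)\le C/N .$$

By (7.18) we also have $\Psi_N(t)\ge\Psi_N(t_N)-C/N$ for $t_N\le t\le t_{2N}$. Adding the losses over $N_0,2N_0,\dots,N$, we find that $\Psi_N(t)\ge\lambda-C/N_0$ for these $t$.

Thus the letters of energy at most $N$ contribute at most $C/N_0$ to the mean energy. As $N\to\infty$ with $t$, every limit point has mean energy at most $C/N_0$. This proves the first assertion.

By (2.3), $P^*$ is not concentrated at $o$. For $\varepsilon<\langle E,P^*\rangle$ the trajectory cannot converge to $P^*$, and the last assertion follows from (2.3). □

## 8 Zipf's law

We now identify the limit in regular models, including those for which the method of Lagrange multipliers has no solution.

**Corollary 8.1.** *Under the assumptions of Theorem 6.1, $P^*\in\mathcal E$ and $R(P^*)=H_{\max}$. If no member of $\mathcal E$ lies in $\mathcal P$, then $P^*$ is hyperbolic and every trajectory converges to it in information, with $\lim H(P_t)>H(P^*)$.*

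*Proof.* Along a trajectory, $J(P_t)\to0$ by Lemma 3.1. Hence $P^*$ is balanced and has the form (A.19) below. Since $D(P_t\|P^*)<\infty$ and $\lambda_i>0$, no $y_i$ vanishes. So $P^*\in\mathcal E$, and $R(P^*)=H_{\max}$ follows from (2.4) and Theorem 5.2.

With $\theta_i=-\log y_i>0$, we then have

$$H_{\max}-H(P^*)=\sum_i\theta_i\big(\lambda_i-\langle E_i,P^*\rangle\big).$$

Each term is non-negative by Fatou's lemma. If $P^*\notin\mathcal P$, at least one is positive, and Theorem 2.1 applies. □

This situation occurs in example (iii) of Section 6 when $r>d+1$ and $\lambda$ is large. Indeed, finiteness of the partition function forces $\sum\theta_in_i\ge s(n)$ for all $n$, as one sees by summing along rays. The mean energies of the members of $\mathcal E$ are therefore bounded.

*Proof of Theorem 1.1.* The first assertion is a special case of Theorem 6.1.

Under the further assumptions, $\gamma>0$ and $\mathcal E=\{G_\beta\mid\beta\ge\gamma\}$. The risk $\beta\lambda+\log Z(\beta)$ is continuous on $[\gamma,\infty)$. For $\beta>\gamma$ its derivative is $\lambda-\langle E,G_\beta\rangle\ge\lambda-\lambda_c>0$. By Corollary 8.1, $P^*$ has the least risk in $\mathcal E$. Hence $P^*=G_\gamma$ and

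$$H_{\max}=\gamma\lambda+\log Z(\gamma)=H(P^*)+\gamma(\lambda-\lambda_c).$$

If the letter of rank $i$ has energy $n$, then $\sum_{m<n}w(m)<i\le\sum_{m\le n}w(m)$. So $\log i=\gamma n+o(n)$, whereas $-\log p_i^*=\gamma n+\log Z(\gamma)$. This proves (1.1). □

Think of letters as words and of energy as the cost of a word, as in Mandelbrot [12]. The Gibbs distribution $G_\beta$ has rank exponent $\beta/\gamma$, so Zipf's exponent 1 appears to require a tuning of $\beta$. In the model of Theorem 1.1 the dynamics does the tuning.

Suppose, for instance, that $w(n)\sim n^{-r}e^{\gamma n}$ with $\gamma>0$ and $r>2$, and that pairs of words are repeatedly reworded at equal total cost. For every mean cost above $\lambda_c$, and from every initial vocabulary, the frequencies converge to the same distribution, with $p^*_i$ of order $1/(i\log^ri)$. Further cost is converted into information at the rate $\gamma$, and it changes the limiting frequency of no word.

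This is the kind of stability envisaged in [8, Section 9]. The mechanism differs from the mixing of sources proposed there. Whether natural languages satisfy the counting assumption is an empirical question which we do not address.

## A The density of states

We keep the assumptions of Theorem 6.1. For $y\in[0,\infty)^d$, put $y^n=\prod y_i^{n_i}$, with $0^0=1$, and $\mathcal Z(y)=\sum_nw(n)y^n$. When $\mathcal Z(y)<\infty$, we consider the distribution with point probabilities

$$y^{\overline E(a)}/\mathcal Z(y). \tag{A.19}$$

Since $w\ge1$, finiteness of $\mathcal Z(y)$ implies that all $y_i<1$. The members of $\mathcal E$ are the distributions (A.19) with all $y_i>0$. Note also that $H_{\max}>0$, since the model contains a mixture of $o$ and other letters.

**Lemma A.1.** *Every balanced $Q\in\overline{\mathcal P}$ has the form (A.19). For $0<u<1$ there is a $\pi\in\mathcal E$ with $\pi_o\ge(1-u)q_o$ and $D(Q\|\pi)\le-(1+\lambda)\log(1-u)$.*

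*Proof.* By (6.17), $q_aq_o=q_{a'}q_{b'}$ whenever $\overline E(a)=\overline E(a')+\overline E(b')$. Taking $a'=b'$ in the support of $Q$ shows that $q_o>0$. Taking $b'=o$ shows that $Q$ is constant on shells. The relation then says that $q_a/q_o$ is a multiplicative function of $\overline E(a)$, which gives (A.19).

Let $I=\{i\mid y_i=0\}$. Put $\tilde y_i=u/(\Lambda d)$ for $i\in I$ and $\tilde y_i=(1-u)y_i$ otherwise. Write $n=n'+n''$, with $n'$ vanishing on $I$ and $n''$ vanishing outside $I$. Repeated use of the lower bound in (6.14) gives

$$w(n)\le w(n')\,\Lambda^{|n''|}\frac{|n|!}{|n'|!\,\prod_in_i''!}.$$

Collecting the terms with $|n''|=k$ by the multinomial theorem, we obtain

$$\sum_{n''}w(n'+n'')\,\tilde y^{n''}\le w(n')\sum_{k\ge0}\binom{|n'|+k}{k}u^k=\frac{w(n')}{(1-u)^{|n'|+1}}.$$

Hence $\mathcal Z(\tilde y)\le\mathcal Z(y)/(1-u)$. Let $\pi\in\mathcal E$ correspond to $\tilde y$. Then $\pi_o\ge(1-u)q_o$ and

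$$D(Q\|\pi)=\log\frac{\mathcal Z(\tilde y)}{\mathcal Z(y)}-\langle E,Q\rangle\log(1-u).$$

The result follows, as $\langle E,Q\rangle\le\lambda$. □

*Remark.* The same estimate with $y=0$ shows that a regular density of states satisfies the summability assumption of Section 2.

**Lemma A.2.** *For all $\delta>0$ and $Z_0\ge1$ there is a $g>0$ such that every $\pi\in\mathcal E$ with $\pi_o\ge1/Z_0$ is $(\delta,g)$-expanding.*

*Proof.* We first fix constants which do not depend on $\pi$:

$$B_0=\frac{\log\Lambda}{H_{\max}}+\frac1{\min_i\lambda_i},\qquad\nu=\min\Big(1,\frac\delta{2dB_0}\Big),\qquad\sigma=\frac\nu{4\Lambda},\qquad\vartheta=\frac{\delta H_{\max}}{4d}.$$

Choose an integer $k\ge1$ with $e^{k\vartheta}\ge2d$.

Let $\pi$ be given by (A.19), with $\mathcal Z=\mathcal Z(y)\le Z_0$. Its risk is $R=\log\mathcal Z-\sum\lambda_i\log y_i$. Write $\pi[n]=w(n)y^n/\mathcal Z$ for the probability of a shell, and extend this notation to sets of shells. Put

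$$\zeta_i(n)=\pi[n-e_i]/\pi[n]=z_i(n)/y_i .$$

By (6.14), $\log\zeta_i(n)\le\log\Lambda-\log y_i\le B_0R$.

Let $S$ be $\delta$-rare at scale $N$, and let $S_n$ be its part in shell $n$. As $N\to\infty$ with $\pi$ fixed, the least energy occurring in such a set tends to infinity. We take $N$ large. In particular, $S$ then contains no letter of energy 0 or 1.

Let $W_0(n)$ be the number of ordered pairs with total $n$ and no member in $S$. Let $W_1(n)$ be the number of the other pairs with total $n$. Call shell $n$ *exposed* if $W_0(n)\ge\sigma|S_n|$. The main point is that

$$\text{the exposed shells carry at least the fraction }\tfrac1{4dk}\text{ of }\pi(S). \tag{A.20}$$

*Shells that are at most half full.* Let $F=\{n\mid|S_n|>w(n)/2\}$. A shell outside $F$ is exposed, as the pairs $(a,o)$ with $a\notin S$ show. It therefore suffices to prove (A.20) for the part of $S$ lying in the shells of $F$.

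*A direction in which $\pi$ increases.* For $n\in F$ we have $\pi[n]\le2e^{-\delta R|n|}$. By (6.16), for large $N$,

$$\sum_{i:\,n_i\ge1}n_i\log\zeta_i(n)\ge\delta R|n|/2 .$$

So some index $i=i(n)$ satisfies $n_i\log\zeta_i(n)\ge\delta R|n|/(2d)$. For this index, $\zeta_i(n)\ge e^{2\vartheta}$ and $n_i\ge\nu|n|$. The latter gives $z_i(n)\ge\nu/\Lambda$ by (6.14). By (6.15), for large $N$,

$$\zeta_i(n-je_i)\ge e^\vartheta\quad\text{and}\quad z_i(n-je_i)\ge2\sigma\qquad\text{for }0\le j<k. \tag{A.21}$$

*Leaving $F$.* Choose $i$ such that $F_i=\{n\in F\mid i(n)=i\}$ has $\pi[F_i]\ge\pi[F]/d$. Let $F'$ consist of those $n\in F_i$ for which $n-e_i,\dots,n-ke_i$ all lie in $F$. By (A.21),

$$e^{k\vartheta}\pi[F']\le\pi[F'-ke_i]\le\pi[F].$$

Thus $\pi[F_i\setminus F']\ge\pi[F]/(2d)$.

To each $n\in F_i\setminus F'$ we associate the first point $m=n-je_i$, $0\le j<k$, with $m-e_i\notin F$. Then $m\in F$ and $\pi[m]\ge\pi[n]$. Pair the letters of shell $m-e_i$ outside $S$ with a letter of shell $e_i$. By (A.21), this shows that

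$$W_0(m)\ge w(m-e_i)/2\ge\sigma w(m),$$

so $m$ is exposed. Each $m$ is associated with at most $k$ points $n$, and $\pi(S_m)\ge\pi[m]/2$. The exposed shells in $F$ therefore contain a part of $S$ of probability at least $\pi[F]/(4dk)$. This proves (A.20).

*The escape probability.* Under $\pi\otimes\pi$, a pair has a member in $S$ with probability at most $2\pi(S)$. That is,

$$\sum_nW_1(n)\,y^n/\mathcal Z^2\le2\pi(S).$$

Put $\Gamma=16dkZ_0$. Since $\pi(S_n)=|S_n|y^n/\mathcal Z$, the shells with $W_1(n)>\Gamma|S_n|$ carry at most the fraction $1/(8dk)$ of $\pi(S)$. By (A.20), at least the fraction $1/(8dk)$ of $\pi(S)$ lies in shells with

$$\frac{W_0(n)}{W_0(n)+W_1(n)}\ge\frac\sigma{\sigma+\Gamma}.$$

A letter in such a shell meets $o$ with probability at least $1/Z_0$. By (6.17), we conclude that

$$\operatorname{esc}(S)\ge\frac{\rho\,\sigma}{8dkZ_0(\sigma+\Gamma)},$$

a bound which does not depend on $\pi$. □

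## References

[1] J. M. Ball, J. Carr and O. Penrose, "The Becker–Döring cluster equations: basic properties and asymptotic behaviour of solutions," *Comm. Math. Phys.*, vol. 104, pp. 657–692, 1986.

[2] D. Blackwell and R. D. Mauldin, "Ulam's redistribution of energy problem: collision transformations," *Lett. Math. Phys.*, vol. 10, pp. 149–153, 1985.

[3] J. A. Cañizo, "Convergence to equilibrium for the discrete coagulation-fragmentation equations with detailed balance," *J. Stat. Phys.*, vol. 129, pp. 1–26, 2007. arXiv:math-ph/0702090.

[4] J. A. Cañizo, A. Einav and B. Lods, "Trend to equilibrium for the Becker–Döring equations: an analogue of Cercignani's conjecture," *Anal. PDE*, vol. 10, pp. 1663–1708, 2017. arXiv:1509.07631.

[5] P. Caputo and A. Sinclair, "Entropy production in nonlinear recombination models," *Bernoulli*, vol. 24, pp. 3246–3282, 2018.

[6] I. Csiszár, "Sanov property, generalized I-projection and a conditional limit theorem," *Ann. Probab.*, vol. 12, pp. 768–793, 1984.

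[7] P. Harremoës and K. K. Holst, "Convergence of Markov chains in information divergence," *J. Theoret. Probab.*, vol. 22, pp. 186–202, 2009.

[8] P. Harremoës and F. Topsøe, "Maximum Entropy Fundamentals," *Entropy*, vol. 3, pp. 191–226, 2001.

[9] P.-E. Jabin and B. Niethammer, "On the rate of convergence to equilibrium in the Becker–Döring equations," *J. Differential Equations*, vol. 191, pp. 518–543, 2003.

[10] E. T. Jaynes, "Information theory and statistical mechanics," *Phys. Rev.*, vol. 106, pp. 620–630, 1957.

[11] G. F. Lawler and A. D. Sokal, "Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of Cheeger's inequality," *Trans. Amer. Math. Soc.*, vol. 309, pp. 557–580, 1988.

[12] B. Mandelbrot, "An informational theory of the statistical structure of language," in *Communication Theory*, W. Jackson (ed.), London: Butterworths, 1953.

[13] Y. Rabinovich, A. Sinclair and A. Wigderson, "Quadratic dynamical systems," in *Proc. 33rd IEEE Symposium on Foundations of Computer Science*, pp. 304–313, 1992.

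[14] A. Schlichting, "The exchange-driven growth model: basic properties and longtime behavior," *J. Nonlinear Sci.*, vol. 30, pp. 793–830, 2020. arXiv:1811.05954.

[15] E. C. G. Stueckelberg, "Théorème H et unitarité de S," *Helv. Phys. Acta*, vol. 25, pp. 577–580, 1952.

[16] F. Topsøe, "Information theoretical optimization techniques," *Kybernetika*, vol. 15, pp. 8–27, 1979.

[17] G. Toscani and C. Villani, "On the trend to equilibrium for some dissipative systems with slowly increasing a priori bounds," *J. Stat. Phys.*, vol. 98, pp. 1279–1309, 2000.
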